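# Extremal dependence between large blocks: some sharp bounds for Gaussian models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Portfolios and monitoring networks are often divided into blocks whose size is not small compared with the return period of interest. Ferreira and Ferreira showed that, for fixed blocks, the joint tail of two block maxima has the exponent of the most dependent pair. We determine how far this extends to growing blocks of a Gaussian vector. Correlations between blocks are at most a fixed $\rho\in(0,1)$, and those inside a block are arbitrary. When each margin is exceeded with probability $1/t$ and each block has size, or effective size, at most $t^a$ with $0<a<1$, we find the exact worst-case exponent of the joint tail as $t\to\infty$. Two blocks are uniformly tail independent if and only if $a\le 1-\rho$. Above this threshold, under the constraint on effective sizes, we find the largest limiting tail dependence within a factor of three. For Hüsler–Reiss vectors we bound the extremal coefficient of dependence between two blocks, with exponents that are optimal as the pairwise dependence between the blocks vanishes.

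**Keywords:** multivariate extreme value theory, tail independence, Gaussian maxima, extremal coefficients

## 1 Introduction

Two markets may crash together although no asset in one is strongly tied to any asset in the other. For a single pair of random variables, joint extremes are measured through

$$p(t)=P\big(F_X(X)>1-1/t,\ F_Y(Y)>1-1/t\big).$$

The tail dependence coefficient is $\lambda=\lim_{t\to\infty}tp(t)$. When it vanishes, the remaining dependence is described by the coefficient $\eta$ in $p(t)=t^{-1/\eta+o(1)}$. A Gaussian pair with correlation $\rho\in(0,1)$ has $\lambda=0$ and $\eta=(1+\rho)/2$ (Sibuya [18], 1960; Ledford and Tawn [13], 1996).

Ferreira and Ferreira ([8], 2011) carried these notions over to the block maxima $M(I)=\bigvee_{i\in I}F_i(X_i)$. Under regular variation, the coefficient $\eta$ of two blocks is the largest coefficient of a pair with one member in each [8, Proposition 2.4]. For a fixed Gaussian vector whose largest correlation between the blocks is $\rho$, this gives [8, Example 2.4]

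$$P\big(M(I_1)>1-1/t,\ M(I_2)>1-1/t\big)=t^{-2/(1+\rho)+o(1)}.\tag{1}$$

Related asymptotics are known for fixed Gaussian processes (Dębicki *et al.* [6], 2010; Zhou and Xiao [20], 2017) and for a growing number of independent Gaussian pairs (van der Hofstad and Honnappa [10], 2019). Less is known for arbitrary blocks of size $t^a$. The union bound and the normal comparison inequality (Berman [3], 1964; Li and Shao [15], 2002) guarantee the exponent $2/(1+\rho)-2a$. This improves on the one-block exponent $1-a$ only for $a<(1-\rho)/(1+\rho)$. Gaussian concentration gives $2(1-\sqrt a)^2/(1+\rho)$. Tail independence also follows from a bound on the canonical correlation (Bai and Düker [1], 2025), but that quantity tends to one even for equicorrelated blocks. Belloni *et al.* ([2], 2024) work with the largest correlation between blocks, as we do. They bound the concentration of the difference of the two maxima, rather than their joint tail.

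We solve the worst-case problem. The exponent for two blocks is

$$\kappa=\begin{cases}\dfrac{2}{1+\rho}-2a,&0\le a\le \dfrac{1-\rho}{(1+\rho)^2},\\[3mm] \dfrac{\big(1-\sqrt{(1-\rho)a}\,\big)^2}{\rho},&\dfrac{1-\rho}{(1+\rho)^2}\le a\le1-\rho,\\[3mm] 1-a,&1-\rho\le a<1.\end{cases}$$

The upper bound depends on a block only through its own exceedance probability, so it is free of the dimension. Factor models attain the exponent. We also show that the probability that both blocks are extreme, given that at least one is, tends to zero uniformly if and only if $a\le1-\rho$. For $\rho=1/2$, the union bound is informative up to size $t^{1/3}$, while tail independence persists up to size $t^{1/2}$.

Section 2 contains the joint tail inequality, for any fixed number of blocks of unequal sizes, and the examples that attain its exponent. Section 3 locates the thresholds for tail independence. Section 4 applies the method to the extremal coefficient of dependence of [8] in Hüsler–Reiss models.

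## 2 Extremal dependence between large Gaussian blocks

Let $\mathbf X=(X_1,\dots,X_d)$ be a Gaussian vector with standard normal margins and a possibly singular correlation matrix $(\rho_{ij})$. Let $I_1,\dots,I_m$ be disjoint non-empty blocks of indexes. In Sections 2 and 3, $m$ and $\rho\in(0,1)$ are fixed, $d$ is arbitrary, and

$$\rho_{ij}\le\rho\quad\text{whenever $i$ and $j$ lie in different blocks.}\tag{2}$$

Write $\phi$, $\Phi$ and $\bar\Phi=1-\Phi$ for the standard normal density, distribution function and tail. For $t>2$, define $u>0$ by $\bar\Phi(u)=1/t$, so that $t\sim\sqrt{2\pi}\,ue^{u^2/2}$. Put

$$S_k=\bigvee_{i\in I_k}X_i,\qquad A_k=\{M(I_k)>1-1/t\}=\{S_k>u\}.$$

**Definition 2.1.** The *effective size* of a block $I$ at level $t$ is
$$\epsilon_I(t)=tP(M(I)>1-1/t).$$
For $\mathbf a=(a_1,\dots,a_m)$, let $\mathcal G_t(\mathbf a)$ be the class of Gaussian vectors and blocks that satisfy (2) and $\epsilon_{I_k}(t)\le t^{a_k}$ for all $k$. Let $\mathcal G_t^0(\mathbf a)$ be the subclass in which $|I_k|\le t^{a_k}$ for all $k$.

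We always have $1\le\epsilon_I(t)\le|I|$. For a multivariate extreme value (MEV) distribution, $\epsilon_I(t)$ converges to the extremal coefficient $\epsilon_I$.

**Definition 2.2.** Given $\mathbf a\in[0,\infty)^m$, vectors $h,v_1,\dots,v_m\in\mathbb R^m$ are *admissible* if, for all $k$ and all $l\ne k$,
$$|v_k|\le1,\qquad\langle v_k,v_l\rangle\le\rho,\qquad\langle h,v_k\rangle+\sqrt{a_k(1-|v_k|^2)}\ge1.$$
We denote by $\kappa(\mathbf a)$ the least value of $|h|^2$ over admissible vectors.

Orthonormal $v_k$ with $h=\sum v_k$ are admissible, so the minimum exists by compactness.

We need two known tools. The first rests on the form of the density of a Gaussian maximum (see Chernozhukov *et al.* [5], 2015). Part (ii) is also a case of the comparison theorem for the Wills functional (Mourtada [16], 2023).

**Lemma 2.1.** *For $\beta>0$ and every block $I_k$,*

(i) $E\,e^{\beta(S_k\wedge u)}\le\epsilon_{I_k}(t)\,e^{\beta^2/2}$;

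(ii) $E\,e^{\beta S_k-\beta^2/2}$ *is non-decreasing in $\beta$.*

**Proof.** Remove repeated variables, so that ties have probability zero. Conditioning on the variable that attains the maximum shows that $S_k$ has density $\phi g$, where
$$g(x)=\sum_{i\in I_k}P\big(X_j-\rho_{ij}X_i\le(1-\rho_{ij})x\ \text{ for all }j\in I_k\setminus\{i\}\big).$$
The function $g$ is non-decreasing. For a standard normal $\xi$, the expression in (ii) equals $Eg(\xi+\beta)$, which proves (ii).

The ratio $P(S_k>x)/\bar\Phi(x)=E(g(\xi)\mid\xi>x)$ is also non-decreasing. Hence
$$E\,e^{\beta(S_k\wedge u)}=\int_{-\infty}^u\beta e^{\beta x}P(S_k>x)\,dx\le\epsilon_{I_k}(t)\int_{\mathbb R}\beta e^{\beta x}\bar\Phi(x)\,dx=\epsilon_{I_k}(t)e^{\beta^2/2}.\qquad\square$$

The second tool is the drift representation of Föllmer ([9], 1985; see also Lehec [14], 2013). Combining such martingales to prove Gaussian inequalities is an idea found in the proof of hypercontractivity by Neveu ([17], 1976). Let $B$ be a standard Brownian motion in $\mathbb R^d$. For a bounded progressively measurable process $b$, put
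$$\mathcal E(b)=\exp\Big(\int_0^1\langle b,dB\rangle-\frac12\int_0^1|b|^2ds\Big),$$
and recall that $E\,\mathcal E(b)=1$.

**Lemma 2.2.** *Let $f:\mathbb R^d\to\mathbb R$ be Lipschitz, with gradient almost everywhere in a compact convex set $K$. For each $\beta>0$ there is a $K$-valued progressively measurable process $b$ such that*
$$e^{\beta f(B_1)}=E\big(e^{\beta f(B_1)}\big)\,\mathcal E(\beta b).$$

**Proof.** For $s<1$, the function $F(s,z)=Ee^{\beta f(z+B_{1-s})}$ is smooth and positive, and solves the backward heat equation. The vector $b(s)=\nabla F(s,B_s)/(\beta F(s,B_s))$ is a weighted average of values of $\nabla f$, so it lies in $K$. Itô's formula gives
$$d\log F(s,B_s)=\beta\langle b,dB\rangle-\tfrac12\beta^2|b|^2ds.$$
Integrate and let $s\uparrow1$. $\square$

Write $X_i=\langle e_i,B_1\rangle$ with unit vectors $e_i$, and let $K_k$ be the convex hull of $\{0\}\cup\{e_i:i\in I_k\}$. Given $\beta_k>0$, apply Lemma 2.2 to $S_k\wedge u$ and use Lemma 2.1(i). We obtain a $K_k$-valued process $b_k$ with

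$$\mathcal E(\beta_kb_k)\ge\frac{e^{\beta_ku-\beta_k^2/2}}{\epsilon_{I_k}(t)}\quad\text{on }A_k.\tag{3}$$

We shall use the notation

$$N_k=\int_0^1\langle b_k,dB\rangle,\qquad Q_{kl}=\int_0^1\langle b_k,b_l\rangle\,ds.\tag{4}$$

Let $\mathcal Q$ be the compact convex set of positive semidefinite $m\times m$ matrices with diagonal entries at most $1$ and other entries at most $\rho$. By (2) and $\rho>0$, points of different sets $K_k$ have inner product at most $\rho$. So the random matrix $(Q_{kl})$ always lies in $\mathcal Q$.

**Proposition 2.3.** *Assume (2), and let $t>2$ and $\mathbf a\in[0,\infty)^m$. If $\epsilon_{I_k}(t)\le e^{a_ku^2/2}$ for all $k$, then*

$$P(A_1\cap\dots\cap A_m)\le e^{-\kappa(\mathbf a)u^2/2}.\tag{5}$$

*Moreover, any two blocks satisfying (2) obey*

$$P(A_1\cap A_2)\le\epsilon_{I_1}(t)\,\epsilon_{I_2}(t)\,e^{-u^2/(1+\rho)}.\tag{6}$$

**Proof.** For $Q\in\mathcal Q$ and $\omega,\pi\in(0,\infty)^m$, define
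$$\Psi(Q;\omega,\pi)=\sum_{k=1}^m\Big(2\omega_k-a_k\pi_k-(1-Q_{kk})\frac{\omega_k^2}{\pi_k}\Big)-\omega^{T}Q\omega .$$
Choose $\beta_k=u\omega_k/\pi_k$ in (3), take logarithms and multiply by $\pi_k$. On $A_k$,
$$u\omega_kN_k\ge\frac{u^2}2\Big(2\omega_k-a_k\pi_k-(1-Q_{kk})\frac{\omega_k^2}{\pi_k}\Big).$$
Summing, we find $\mathcal E(u\sum_k\omega_kb_k)\ge\exp(u^2\Psi(Q;\omega,\pi)/2)$ on $\bigcap_kA_k$. Markov's inequality gives

$$P\Big(\bigcap_kA_k\Big)\le\exp\Big(-\frac{u^2}2\min_{Q\in\mathcal Q}\Psi(Q;\omega,\pi)\Big).\tag{7}$$

The function $\Psi$ is continuous, affine in $Q$ and concave in $(\omega,\pi)$. Both domains are convex and $\mathcal Q$ is compact. By the minimax theorem (Sion [19], 1958),
$$\sup_{\omega,\pi}\min_Q\Psi=\min_Q\sup_{\omega,\pi}\Psi .$$
Write $Q$ as the Gram matrix of $v_1,\dots,v_m\in\mathbb R^m$ and put $c_k=1-\sqrt{a_k(1-|v_k|^2)}$. Maximizing first over $\pi$, we get

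$$\sup_{\omega,\pi}\Psi=\sup_{\omega\ge0}\Big(2\sum_k\omega_kc_k-\Big|\sum_k\omega_kv_k\Big|^2\Big)=\inf\big\{|h|^2:\langle h,v_k\rangle\ge c_k\text{ for all }k\big\}.\tag{8}$$

The last equality is duality for a quadratic program, and both sides are infinite when the constraints are inconsistent. Therefore

$$\kappa(\mathbf a)=\sup_{\omega,\pi}\min_{Q\in\mathcal Q}\Psi(Q;\omega,\pi),\tag{9}$$

and (5) follows from (7).

For (6), define $a_k$ by $\epsilon_{I_k}(t)=e^{a_ku^2/2}$ and take $\pi_k=1$, $\omega_k=1/(1+\rho)$ in (7). Then $\Psi\ge2/(1+\rho)-a_1-a_2$ on $\mathcal Q$. $\square$

Each admissible configuration can be turned into a factor model.

**Example 2.1.** Let $h,v_1,\dots,v_m$ be admissible for $\mathbf a$, and put $\sigma_k=\sqrt{1-|v_k|^2}$. Take $|I_k|=\lfloor t^{a_k}\rfloor$ and
$$X_i=\langle v_k,Z\rangle+\sigma_k\xi_i,\qquad i\in I_k.$$
Here $Z\in\mathbb R^m$ and the $\xi_i\in\mathbb R$ are independent and standard normal. This vector belongs to $\mathcal G_t^0(\mathbf a)$.

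The event $|Z-(u+1)h|<1$ has probability $t^{-|h|^2+o(1)}$. On it, $\langle v_k,Z\rangle>u-(u+1)\sigma_k\sqrt{a_k}$, so $A_k$ occurs as soon as $\bigvee_{i\in I_k}\xi_i\ge(u+1)\sqrt{a_k}$. The latter event has probability at least
$$\tfrac12\min\big\{1,\ \lfloor t^{a_k}\rfloor\,\bar\Phi\big((u+1)\sqrt{a_k}\big)\big\}=t^{o(1)}.$$
By independence, $P(\bigcap_kA_k)\ge t^{-|h|^2+o(1)}$.

**Proposition 2.4.** *Fix $\mathbf a\in[0,1)^m$. As $t\to\infty$,*
$$\sup_{\mathcal G_t(\mathbf a)}P(A_1\cap\dots\cap A_m)=t^{-\kappa(\mathbf a)+o(1)},$$
*and the same holds for $\mathcal G_t^0(\mathbf a)$. If $m\ge2$, all $a_k$ equal $a$, and $R=1+(m-1)\rho$, then*

$$\kappa(\mathbf a)=\begin{cases}m(1/R-a),&0\le a\le(1-\rho)/R^2,\\ \big(1-\sqrt{(1-\rho)a}\,\big)^2/\rho,&(1-\rho)/R^2\le a\le1-\rho,\\ 1-a,&1-\rho\le a<1.\end{cases}\tag{10}$$

**Proof.** Example 2.1 gives the lower bound. By (9), $\kappa$ is a supremum of affine functions of $\mathbf a$, hence lower semicontinuous. Since $t^{a_k}=e^{(a_k+o(1))u^2/2}$, the upper bound follows from (5).

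When all $a_k$ are equal, (8) is a convex function of $Q$ that is invariant under permutations of the blocks. It therefore has a minimizer with constant diagonal $q$ and constant off-diagonal entry $r$. By concavity we may take the $\omega_k$ equal, and (8) becomes
$$\frac{m\big(1-\sqrt{a(1-q)}\big)^2}{q+(m-1)r}.$$
The best permitted $r$ is $q\wedge\rho$.

Put $s=\sqrt{1-q}$, $s_0=\sqrt{1-\rho}$ and $\psi_c(s)=(1-s\sqrt a)^2/(c-s^2)$. We must minimize the continuous function equal to $m\psi_R$ on $[0,s_0]$ and to $\psi_1$ on $[s_0,1)$. The derivative $\psi_c'(s)$ has the sign of $s-c\sqrt a$. So in the three ranges of (10) the minimum is at $s=R\sqrt a$, $s=s_0$ and $s=\sqrt a$, respectively. Substitution gives (10). $\square$

**Remark 2.1.** Suppose the largest correlation between two blocks equals $\rho$. By (6) and the contribution of the best pair, (1) remains true whenever the effective sizes are $t^{o(1)}$, whatever the cardinalities. By (10), it can fail for blocks of size $t^a$ with any $a>0$.

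Once $a\ge(1-\rho)/(1+\rho)^2$, the exponent is the same for every $m\ge2$. In the worst case, further blocks then join an extreme event at no polynomial cost. In the factor models, the changes of regime are of the kind known from the generalized random energy model (Derrida [7], 1985). Proposition 2.3 shows that no other correlation structure gives a smaller exponent.

**Remark 2.2.** Proposition 2.3 extends to countable blocks by monotone convergence. It thus applies to the suprema over disjoint regions of a separable, centered Gaussian field with unit variance that satisfies (2).

## 3 Tail independence

We now take $m=2$ and compare the joint tail with the tails of the separate blocks. Consider
$$\Lambda_t=P(A_1\mid A_2),\qquad\chi_t=P(A_1\cap A_2\mid A_1\cup A_2).$$
These are the versions at level $t$ of the coefficients $\Lambda_U^{(I_1|I_2)}(1,1)$ and $\epsilon_{(I_1,I_2)}/\epsilon_{I_1\cup I_2}$ of [8], where $\epsilon_{(I_1,I_2)}=\epsilon_{I_1}+\epsilon_{I_2}-\epsilon_{I_1\cup I_2}$. Both tend to zero for a fixed Gaussian vector satisfying (2). From here on the vector may depend on $t$, and *tail independence* means $\chi_t\to0$.

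**Proposition 3.1.** *Fix $a_1,a_2\in[0,1)$ and put*
$$r=\rho\wedge(1-a_2),\qquad a^*=\frac{(1-r)^2(1-a_2)}{1-a_2-r^2}.$$
*Consider vectors in $\mathcal G_t(a_1,a_2)$ with $\epsilon_{I_2}(t)=t^{a_2+o(1)}$.*

(i) *If $a_1<a^*$, then $\Lambda_t\to0$.*

(ii) *If $a_1>a^*$, there are such vectors, even in $\mathcal G_t^0(a_1,a_2)$, with $\Lambda_t\to1$.*

**Proof.** (i) By Proposition 2.4 it suffices to show that $\kappa(a_1,a_2)>1-a_2$. Otherwise there are admissible vectors with $|h|^2\le1-a_2$. The Cauchy–Schwarz inequality gives
$$1\le\langle h,v_2\rangle+\sqrt{a_2(1-|v_2|^2)}\le\sqrt{|h|^2+a_2}\le1.$$
Equality forces $h=v_2$ and $|h|^2=1-a_2$. Thus $s=\langle h,v_1\rangle\le\rho$ and $|v_1|^2\ge s^2/(1-a_2)$. The constraint on $v_1$ now implies $s^2<1-a_2$ and
$$a_1\ge\frac{(1-s)^2(1-a_2)}{1-a_2-s^2}.$$
The derivative of the right side has the sign of $s-(1-a_2)$. Its minimum over $s\le\rho$ is therefore $a^*$, a contradiction.

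(ii) Let $c=\sqrt{1-a_2}$ and $|I_k|=\lfloor t^{a_k}\rfloor$. With independent standard normal variables $Z$ and $\xi_i$, put
$$X_i=\frac rcZ+\sqrt{1-\frac{r^2}{c^2}}\;\xi_i\quad(i\in I_1),\qquad X_j=cZ+\sqrt{a_2}\,\xi_j\quad(j\in I_2).$$
The correlations between blocks equal $r$. The union bound and Example 2.1, with one block and $h=v_1=c$, give $P(A_2)=t^{a_2-1+o(1)}$.

For $j\in I_2$, the variable $Z-cX_j$ is independent of $X_j$ and has variance at most one. Hence, for each $\tau>0$,
$$P\big(A_2,\ Z<(c-\tau)u\big)\le t^{a_2-1}\bar\Phi(\tau u)=o(P(A_2)).$$
Also, $u^{-1}\bigvee_{i\in I_1}\xi_i$ is independent of $A_2$ and tends to $\sqrt{a_1}$ in probability. The condition $a_1>a^*$ says that $r+\sqrt{a_1(1-r^2/c^2)}>1$. Taking $\tau$ small gives $\Lambda_t\to1$. $\square$

The threshold $a^*$ equals $(1-\rho)/(1+\rho)$ at $a_2=0$ and $1-\rho$ at $a_2=1-\rho$. For the symmetric coefficient $\chi_t$, exponents give no information once $a\ge1-\rho$, and a finer analysis is needed. We begin with an example.

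**Example 3.1.** Fix $\gamma\in(0,1)$ and put
$$b=\frac{(1-\rho\gamma)^2}{1-\rho},\qquad\theta=\frac{(1-\rho)\gamma}{1-\rho\gamma}\in(0,1).$$
Take two blocks of size $n=\lfloor t^b\rfloor$ from the equicorrelated sequence $X_i=\sqrt\rho\,Z+\sqrt{1-\rho}\,\xi_i$. Define $w$ by $n\bar\Phi(w)=1$, and let
$$z=\frac{u-\sqrt{1-\rho}\,w}{\sqrt\rho},\qquad\sigma=\frac{\sqrt{1-\rho}}{\sqrt\rho\,w}.$$
Then $w\sim\sqrt b\,u$, $z\sim\sqrt\rho\,\gamma u$ and $z\sigma\to\theta$. Conditioning on $Z=z-\sigma y$ gives, for $j=1,2$,
$$P\Big(\bigvee_{i\le jn}X_i>u\Big)=\sigma\phi(z)\int_{\mathbb R}e^{z\sigma y-\sigma^2y^2/2}\big(1-\Phi(w+y/w)^{jn}\big)\,dy .$$
The last factor tends to $1-\exp(-je^{-y})$ and is at most $1\wedge je^{-y}$. By dominated convergence the integral tends to

$$\int_{\mathbb R}e^{\theta y}\big(1-\exp(-je^{-y})\big)\,dy=C_\theta\,j^\theta,\qquad0<C_\theta<\infty.\tag{11}$$

Consequently,
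$$\epsilon_{I_k}(t)=t^{1-\rho\gamma^2+o(1)},\qquad\Lambda_t\to2-2^\theta,\qquad\chi_t\to2^{1-\theta}-1.$$
These limits are the coefficients of the symmetric logistic model [8, Example 2.2], although every pair of components is tail independent.

**Proposition 3.2.** *Fix $a\in(0,1)$ and put*
$$\delta=\frac{(a-1+\rho)_+}{\rho a}.$$
*Then*

$$\frac{\log2}{2}\,\delta\ \le\ \liminf_{t\to\infty}\sup_{\mathcal G_t(a,a)}\chi_t\ \le\ \limsup_{t\to\infty}\sup_{\mathcal G_t(a,a)}\chi_t\ \le\ \delta.\tag{12}$$

*For each of the classes $\mathcal G_t(a,a)$ and $\mathcal G_t^0(a,a)$, $\chi_t\to0$ uniformly if and only if $a\le1-\rho$.*

**Proof.** *Lower bound.* Suppose $a>1-\rho$ and put $\gamma_0=\sqrt{(1-a)/\rho}<1$. For $\gamma\in(\gamma_0,1)$, Example 3.1 lies in $\mathcal G_t(a,a)$ for large $t$. We have $2^{1-\theta}-1\ge(1-\theta)\log2$ and, as $\gamma\downarrow\gamma_0$,
$$1-\theta\to\frac{1-\gamma_0}{1-\rho\gamma_0}\ge\frac{1-\gamma_0^2}{2(1-\rho\gamma_0^2)}=\frac\delta2.$$
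This proves the first inequality. For $\gamma$ close to $1$ we have $b<a$, so the supremum over $\mathcal G_t^0(a,a)$ also stays away from zero.

*Upper bound.* Take a sequence of levels $t\to\infty$ and of vectors in $\mathcal G_t(a,a)$ along which $\chi_t\to\chi>0$. We must show that $\chi\le\delta$. Put
$$U=S_1\vee S_2,\qquad V=S_1\wedge S_2,\qquad G=P(U>u),\qquad H(x)=P(V>x).$$
Then $\chi_t=H(u)/G$ and $G\le2t^{a-1}\to0$. We bound from both sides the growth of $H$ when the threshold is slightly lowered.

*Step 1: $H$ cannot grow too fast.* We show that, for large $t$,

$$\rho H(u)+(1-\rho)\int_0^\infty e^{-c}H(u-c/u)\,dc\le(1+1/u)\,G.\tag{13}$$

Regard all variables as functions of $Z=B_1$. For a bounded Lipschitz function $\psi\ge0$,

$$E(S_k\psi)\ge E\langle\nabla S_k,\nabla\psi\rangle.\tag{14}$$

Indeed, $T=n^{-1}\log\sum_{i\in I_k}e^{nX_i}$ is smooth and convex, and Gaussian integration by parts gives
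$$E\big(\langle Z,\nabla T\rangle\psi\big)=E\langle\nabla T,\nabla\psi\rangle+E(\psi\,\Delta T)\ge E\langle\nabla T,\nabla\psi\rangle.$$
As $n\to\infty$, $\nabla T\to\nabla S_k$ boundedly and almost everywhere, and $\langle Z,\nabla S_k\rangle=S_k$. This proves (14).

Let $f(x)=1\wedge e^{u(x-u)}$. Apply (14) with $\psi=f(U)-f(S_2)$ for $k=1$ and with $\psi=f(U)-f(S_1)$ for $k=2$, and add. Almost surely $S_1\ne S_2$, $|\nabla S_k|=1$ and $\langle\nabla S_1,\nabla S_2\rangle\le\rho$. Hence
$$E\big[U(f(U)-f(V))\big]\ge Ef'(U)-\rho\,Ef'(V).$$
The left side is at most $uE(f(U)-f(V))+E(U-u)_+$. On the right, $f'=u(f-\mathbf 1_{(u,\infty)})$. Rearranging,
$$\rho H(u)+(1-\rho)Ef(V)\le G+u^{-1}E(U-u)_+ .$$
The integral in (13) equals $Ef(V)$, so it remains to bound the last term.

Write $G=\bar\Phi(q)$, where $q\ge0$ for large $t$. Since $U$ is 1-Lipschitz, the Gaussian isoperimetric inequality (Borell [4], 1975) gives $P(U>u+y)\le\bar\Phi(q+y)$ for $y\ge0$. By log-concavity of $\bar\Phi$, this is at most $2G\bar\Phi(y)$. Integrating gives $E(U-u)_+\le G$, and (13) follows.

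*Step 2: the two drifts nearly coincide.* Take $\beta_1=\beta_2=u$ in (3), with the notation (4). For large $t$ we have $t\le3ue^{u^2/2}$, and always $\epsilon_{I_k}(t)\le tG$. So
$$\mathcal E(ub_k)\ge\ell:=\frac1{3uG}\quad\text{on }A_k,\qquad\log\ell\ge(1-a-o(1))\frac{u^2}2 .$$
Put $D=\int_0^1|b_1-b_2|^2ds$. Fix $p\in(0,1-a)$ and $\tau>0$ with $(1+\tau)p<1-a$. The following two variables have mean one:
$$\mathcal E\big(u(b_1+b_2)/2\big)=\sqrt{\mathcal E(ub_1)\mathcal E(ub_2)}\;e^{u^2D/8},$$
$$\mathcal E\big((1+\tau)ub_1\big)=\mathcal E(ub_1)^{(1+\tau)^2}e^{-\tau(1+\tau)uN_1}.$$
Since $\ell\ge1$ for large $t$, Markov's inequality gives
$$P(A_1\cap A_2,\ D>1/u)\le3uG\,e^{-u/8}=o(G),$$
$$P(A_1,\ N_1<pu)\le3uG\,\ell^{-2\tau}e^{\tau(1+\tau)pu^2}=o(G).$$
Thus the event $C=A_1\cap A_2\cap\{D\le1/u,\ N_1\ge pu\}$ satisfies $P(C)/G\to\chi$.

*Step 3: $H$ must grow.* Let $\bar b=\int_0^1b_1\,ds$. For $j\in I_2$ we have $\langle e_j,\bar b\rangle\le\rho$, because $\bar b\in K_1$. For $i\in I_1$, comparison with $b_2$ gives $\langle e_i,\bar b\rangle\le\rho+\sqrt D$.

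Fix $c>0$ and put $\mu=c/\big(u(\rho+u^{-1/2})\big)$. On $C$, both block maxima evaluated at $B_1-\mu\bar b$ still exceed $u-c/u$. By Girsanov's theorem, $B_1-\mu\bar b$ is standard normal under the measure $\mathcal E(\mu b_1)\,dP$. Therefore
$$H(u-c/u)\ge E\big(\mathcal E(\mu b_1)\mathbf 1_C\big)\ge e^{\mu pu-\mu^2/2}P(C),$$
and so $\liminf H(u-c/u)/G\ge\chi e^{cp/\rho}$.

Divide (13) by $G$, apply Fatou's lemma and let $p\uparrow1-a$:
$$\chi\Big(\rho+(1-\rho)\int_0^\infty e^{-c(a-1+\rho)/\rho}\,dc\Big)\le1.$$
If $a\le1-\rho$, the integral is infinite, which contradicts $\chi>0$. Otherwise the factor in parentheses equals $1/\delta$. $\square$

Since $\delta$ is continuous in $a$, tail independence holds even for effective sizes $t^{1-\rho+o(1)}$. By (12), the worst-case tail dependence just above the threshold has the exact order $a-(1-\rho)$.

## 4 Application to Hüsler–Reiss models

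For MEV distributions, [8, Proposition 2.2] states that
$$\epsilon_{(I_1,I_2)}\le\epsilon_{I_1}\wedge\epsilon_{I_2}.$$
We ask whether this improves when the pairwise tail dependence coefficients $\lambda_{ij}$ between the blocks are small. In general it does not.

**Example 4.1.** Let $n\ge3$ and let $Z_1,\dots,Z_{2n}$ be independent and unit Fréchet. For $l\le n$, put $J_l=(\{1,\dots,n\}\setminus\{l\})\cup\{n+l\}$ and
$$X_l=\frac1n\bigvee_{i\in J_l}Z_i,\qquad X_{n+l}=\frac1n\bigvee_{i\notin J_l}Z_i.$$
For $I_1=\{1,\dots,n\}$ and $I_2=\{n+1,\dots,2n\}$, we have $\lambda_{l,n+l'}=|J_l\setminus J_{l'}|/n\le2/n$. Yet the two block maxima coincide, and $\epsilon_{(I_1,I_2)}=\epsilon_{I_1}=\epsilon_{I_2}=2$.

The answer changes for the Hüsler–Reiss family (Hüsler and Reiss [11], 1989; Kabluchko *et al.* [12], 2009). Given a centered Gaussian vector $\mathbf Y$, its distribution function $F$ is defined by
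$$-\log F(x_1,\dots,x_d)=E\bigvee_{i=1}^dx_i^{-1}e^{Y_i-\operatorname{Var}(Y_i)/2}.$$
It depends only on the variogram $\Gamma_{ij}=\operatorname{Var}(Y_i-Y_j)$, and does so continuously. The pairwise coefficients are $\lambda_{ij}=2\bar\Phi(\sqrt{\Gamma_{ij}}/2)$. With $W_k=\bigvee_{i\in I_k}e^{Y_i-\operatorname{Var}(Y_i)/2}$, the quantities of [8] are
$$\epsilon_{I_k}=EW_k,\qquad\Lambda_U^{(I_1,I_2)}(x,y)=E(xW_1\wedge yW_2),\qquad\epsilon_{(I_1,I_2)}=E(W_1\wedge W_2).$$

**Proposition 4.1.** *Suppose a Hüsler–Reiss vector has $\Gamma_{ij}\ge\Gamma$ for all $i\in I_1$ and $j\in I_2$. Then, for $x,y>0$ and $\beta\in[1/2,1]$,*

$$\Lambda_U^{(I_1,I_2)}(x,y)\le\sqrt{xy}\;(\epsilon_{I_1}\epsilon_{I_2})^{1/(2\beta)}\,e^{-(1-\beta)\Gamma/4}.\tag{15}$$

**Proof.** Replace $Y_i$ by $Y_i+\sqrt{\sigma^2-\operatorname{Var}(Y_i)}\,\xi$, where $\xi$ is one independent standard normal variable and $\sigma$ is large. The new variogram is at least the old one and converges to it as $\sigma\to\infty$. So we may assume that all variances equal $\sigma^2$.

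Write $Y_i=\langle y_i,B_1\rangle$ and $S_k=\bigvee_{i\in I_k}Y_i$. Apply Lemma 2.2 to $S_k$, obtaining a process $b_k$ in the convex hull of $\{y_i:i\in I_k\}$. With the notation (4), put $D_{kl}=\sigma^2-Q_{kl}$. Since $\langle y_i,y_j\rangle=\sigma^2-\Gamma_{ij}/2$ and $Q$ is positive semidefinite,
$$D_{12}\ge\Gamma/2,\qquad D_{11}+D_{22}\le2D_{12}.$$
Lemma 2.1(ii), applied to $S_k/\sigma$, gives $Ee^{\beta S_k}\le\epsilon_{I_k}e^{\beta^2\sigma^2/2}$. Hence
$$S_k\le\beta^{-1}\log\epsilon_{I_k}+N_k+\beta D_{kk}/2 .$$
Average over $k=1,2$ and subtract $\sigma^2/2$:
$$\log\sqrt{W_1W_2}\le\frac{\log(\epsilon_{I_1}\epsilon_{I_2})}{2\beta}+\log\mathcal E\Big(\frac{b_1+b_2}2\Big)+\frac{2\beta-1}8(D_{11}+D_{22})-\frac{D_{12}}4 .$$
The last two terms sum to at most $-(1-\beta)D_{12}/2\le-(1-\beta)\Gamma/4$. Exponentiate, take expectations and use $xW_1\wedge yW_2\le\sqrt{xyW_1W_2}$. $\square$

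**Corollary 4.2.** *Fix $a\ge0$. Consider Hüsler–Reiss vectors with $\lambda_{ij}\le\lambda$ for all $i\in I_1$, $j\in I_2$, and with $\epsilon_{I_1},\epsilon_{I_2}\le\lambda^{-a}$. As $\lambda\downarrow0$,*
$$\sup\epsilon_{(I_1,I_2)}=\lambda^{-\zeta(a)+o(1)},\qquad\zeta(a)=\begin{cases}2a-1,&a\le1/2,\\ \sqrt{8a}-2,&1/2\le a\le2,\\ a,&a\ge2.\end{cases}$$
*The supremum of $\epsilon_{(I_1,I_2)}/\epsilon_{I_1\cup I_2}$ tends to zero if $a<2$ and stays away from zero if $a>2$. The same statements hold under the constraint $|I_1|,|I_2|\le\lambda^{-a}$.*

**Proof.** Put $L=\log(1/\lambda)$ and define $\Gamma$ by $\lambda=2\bar\Phi(\sqrt\Gamma/2)$, so that $\Gamma\sim8L$. By (15),
$$\log\epsilon_{(I_1,I_2)}\le\big(a/\beta-2(1-\beta)+o(1)\big)L.$$
The point $\beta\in[1/2,1]$ nearest to $\sqrt{a/2}$ gives $\zeta(a)$. Since $\epsilon_{I_1\cup I_2}\ge\sqrt{\epsilon_{I_1}\epsilon_{I_2}}$, (15) also bounds the ratio by $\exp\big((1-\beta)(aL/\beta-\Gamma/4)\big)$. For $a<2$ and a fixed $\beta<1$ close to $1$, this tends to zero.

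For the lower bounds, take two blocks of size $n=\lfloor\lambda^{-a}\rfloor$ and $Y_i=r\xi_i$, with independent standard normal $\xi_i$ and $2r^2\ge\Gamma$. For every $w$,
$$\epsilon_{(I_1,I_2)}\ge e^{rw-r^2/2}\big(1-\Phi(w)^n\big)^2\ge\tfrac14e^{rw-r^2/2}\big(1\wedge n\bar\Phi(w)\big)^2.$$
If $a\le2$, choose $r=\sqrt{\Gamma/2}$ and $w=\sqrt{(1\vee2a)L}$. If $a>2$, choose $r=w=\sqrt{2aL}$. In each case the right side is $\lambda^{-\zeta(a)+o(1)}$.

Finally, for $a>2$ take $r=\sqrt{\Gamma/2}$ and define $w$ by $n\bar\Phi(w)=1$. Then $r/w\to\theta=\sqrt{2/a}<1$. The extremal coefficient of $jn$ components equals
$$\frac rw\,e^{rw-r^2/2}\int_{\mathbb R}e^{ry/w}\big(1-\Phi(w+y/w)^{jn}\big)\,dy.$$
As in Example 3.1, the integral converges to (11). So $\epsilon_{(I_1,I_2)}/\epsilon_{I_1\cup I_2}\to2^{1-\theta}-1>0$. $\square$

## 5 Conclusion

For Gaussian blocks whose largest cross-correlation is a fixed $\rho\in(0,1)$, the most dependent pair determines the joint tail exponent as long as the effective sizes are $t^{o(1)}$. For polynomial sizes, the worst case is given by a finite-dimensional minimization and is attained by factor models. Tail independence is guaranteed up to size $t^{1-\rho}$ and for no larger power of $t$. In Hüsler–Reiss models whose pairwise coefficients between blocks are at most $\lambda\to0$, the corresponding critical size is $\lambda^{-2+o(1)}$.

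We have not determined the slowly varying factors in Proposition 2.4, or the limits in the boundary cases $a_1=a^*$ of Proposition 3.1 and $a=2$ of Corollary 4.2. The two sides of (12) differ by the factor $2/\log2$, and we do not know whether the logistic value of Example 3.1 is the exact worst case.
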